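\documentclass[envcountsame]{llncs}

\usepackage[UKenglish]{babel}
\usepackage{amsmath,mathtools,amssymb}
\usepackage{enumitem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\prev}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}_{#1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tmax}{t_{\mathrm{max}}}
\newcommand{\lQ}{\underline{Q}}
\newcommand{\lT}{\underline{T}}

\title{An Imprecise Probabilistic Estimator for the Generator of a Diffusion, and Its Critical Prior Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Krak, Erreygers and De Bock obtained a set-valued estimator for a transition rate matrix by letting the time step of the Imprecise Dirichlet Model go to zero. We ask what becomes of this estimator when the state space is refined too, the data being one path of a diffusion on the real line. If pseudo-counts may connect any two states, its predictions become vacuous. If they may only connect neighbours, then for every fixed prior strength $s>0$ the predictions converge to those of an explicit non-linear generator, which does not depend on the grids. The limit has a phase transition: for positive recurrent diffusions, its stationary distributions are consistent if and only if $s<2$. For Brownian data, the lower stationary probability of the positive half-line obeys a generalised arcsine law.
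\end{abstract}

\section{Introduction}

Diffusions describe uncertain quantities that vary continuously in time, such as prices, reaction coordinates or membrane potentials. Their dynamics are determined by a \emph{generator}, a differential operator that plays the part of the rate matrix of a continuous-time Markov chain (CTMC). In practice, a diffusion is often replaced by a CTMC on a grid, whose rates are then learned from data.

For a finite CTMC, Krak, Erreygers and De Bock~\cite{KEB} proposed an \emph{imprecise probabilistic} estimator, which adds up to $s$ fictitious transitions out of each state in all possible ways. They showed that it is the limit of the Imprecise Dirichlet Model (IDM)~\cite{Walley} as \emph{time} is divided ever more finely. A main attraction of the IDM, however, is that it does not matter how finely the \emph{outcomes} are divided. This raises the question that we study here: does their estimator survive the refinement of the state space?

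There are reasons for doubt. The number of pseudo-counts grows with the number of states, while the observed path stays the same. Moreover, even without imprecision, the maximum-likelihood drift of a diffusion does not exist as a function~\cite{PSV}. Bayesian treatments deal with this by imposing a smoothness prior~\cite{PSZ}.

We obtain two main results. The first is that the estimator does survive, without smoothing and without rescaling $s$, provided that the fictitious transitions respect the continuity of the paths. The limit is a non-linear generator in which the drift at $x$ is known up to $\pm s/d(x)$, where $d$ is the occupation density of the observed path. The second result is that this limit changes character at $s=2$. Below this value, its stationary distributions converge to the true one as data accumulate. From this value on, they never do. The two customary choices for the IDM, $s=1$ and $s=2$, thus lie on different sides of a phase transition. For Brownian motion we describe the approach to the transition exactly. All proofs are collected in the appendix.

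To our knowledge, this limit has not been considered before. Generators with an interval of drifts are familiar from the $\kappa$-ignorance model of Chen and Epstein~\cite{CE}, where the interval is postulated. Lupu, Sabot and Tarr\`es~\cite{LST} study fine-mesh limits of precise, self-interacting jump processes driven by a local time profile, and the change of scale~\eqref{eq:u} below also appears in their work.

\section{A Brief Refresher on Local Times and Semigroups}

Let $B$ be a standard Brownian motion with local times $L_t(y)$, and let $\tau_z\coloneqq\inf\{t:L_t(0)>z\}$ for $z>0$. We write $N_t(x,y)$ for the number of passages from $x$ to $y$ that $B$ has completed by time $t$. Throughout, $\gamma_\beta$ is a Gamma variable with shape $\beta$ and rate one, with $\gamma_0\coloneqq0$, and $W$ is a standard Brownian motion. A $\mathrm{BESQ}^0(z)$ process is a solution of $\dd Z=2\sqrt{Z}\,\dd W$ with $Z_0=z$. It is a martingale, and it is absorbed at zero at a finite time $\zeta$.

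\begin{proposition}\label{prop:known}
\begin{enumerate}[label=(\roman*)]
\item \emph{\cite{CLPT,Kh}} Almost surely, $2\epsilon N_t(y,y+\epsilon)\to L_t(y)$ as $\epsilon\downarrow0$, uniformly in $y\in\reals$ and in $t$ on bounded sets.
\item \emph{(Ray--Knight \cite[Ch.~XI]{RY})} Let $Z_y\coloneqq L_{\tau_z}(y)$. Then $(Z_y)_{y\geq0}$ and $(Z_{-y})_{y\geq0}$ are independent $\mathrm{BESQ}^0(z)$ processes.
\item \emph{\cite{Walsh}, \cite[Ch.~XII]{RY}} Let $0\leq x<y$, and condition on the local times and passage counts at time $\tau_z$ for the levels up to $x$. Then $Z_{x+\cdot}$ is $\mathrm{BESQ}^0(Z_x)$, and $N_{\tau_z}(x,y)$ is Poisson with mean $Z_x/(2(y-x))$. Given also $N_{\tau_z}(x,y)=n$, $Z_y$ has the law of $2(y-x)\gamma_n$.
\item \emph{\cite{Dufresne}} The integral $\int_0^\infty e^{2(W_t-\beta t)}\dd t$ has the law of $1/(2\gamma_\beta)$ if $\beta>0$. It is almost surely infinite if $\beta\leq0$.
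\end{enumerate}
\end{proposition}

The generators of imprecise processes are not linear. The following result replaces the matrix exponential for them.

\begin{proposition}[Crandall--Liggett \cite{CL}]\label{prop:CL}
Let $G$ be a densely defined, possibly non-linear operator on a Banach space. Suppose that $R_\lambda\coloneqq(I-\lambda G)^{-1}$ is everywhere defined and non-expansive for all $\lambda>0$. Then $T_tf\coloneqq\lim_nR_{t/n}^nf$ defines a semigroup of non-expansive maps, and for $h$ in the domain of $G$,
\[
\lVert T_th-R_{t/n}^nh\rVert\leq2tn^{-1/2}\lVert Gh\rVert
\quad\text{and}\quad
\lVert T_th-T_{t'}h\rVert\leq2\lvert t-t'\rvert\lVert Gh\rVert.
\]
\end{proposition}
We will always use the supremum norm.

\section{Estimation of a Diffusion's Generator}

Let $X$ be a non-explosive solution of
\[
\dd X_t=\mu(X_t)\,\dd t+\sigma(X_t)\,\dd W_t,\qquad X_0=0,
\]
where $\mu$ is continuous and $\sigma$ is positive and continuously differentiable. Both are unknown. We observe $X$ on $[0,\tmax]$, and denote the range of the observed path by $[a,b]$. The time $\tmax\in(0,\infty)$ may be random, as long as $a<X_{\tmax}<b$ almost surely.\footnote{This holds for deterministic $\tmax$, because on bounded time intervals the law of $\int_0^{X}\dd x/\sigma(x)$ is absolutely continuous with respect to Wiener measure.}

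Let $\ell$ be the semimartingale local time of $X$ at $\tmax$. It is continuous, and positive on $(a,b)$. The time spent in a set is given by the measure $D$ with density $d\coloneqq\ell/\sigma^2$. Both $\ell$ and $d$ can be read off from the path. We let $\chi(x)\coloneqq1$ if $0<x<X_{\tmax}$, $\chi(x)\coloneqq-1$ if $X_{\tmax}<x<0$, and $\chi(x)\coloneqq0$ otherwise. Finally, we put
\begin{equation}\label{eq:u}
u(x)\coloneqq\int_0^x\frac{2}{\ell(y)}\,\dd y\qquad\text{for }x\in(a,b).
\end{equation}

\subsection{Precise Estimators}

Suppose for a moment that $\sigma=1$. The log-likelihood of a smooth drift $\mu$ is then $\int\bigl(\chi\mu-\frac12\ell(\mu^2+\mu')\bigr)\dd x$; see~\cite{PSZ}. Its formal maximiser is $\ell'/(2\ell)+\chi/\ell$. Because $\ell$ is not differentiable, this is not a function, and one normally adds a penalty or a prior that enforces smoothness~\cite{PSV,PSZ}. The corresponding generator, however, can be written as $h\mapsto\bigl((\frac12\ell h')'+\chi h'\bigr)/d$. This makes sense whenever the \emph{product} $\ell h'$ is differentiable.

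\subsection{An Imprecise Probabilistic Estimator}

We keep this rough generator and make it imprecise. For a prior strength $s>0$, our estimator is the \emph{lower generator}
\begin{equation}\label{eq:gen}
\lQ h\coloneqq\frac1d\Bigl(\bigl(\tfrac12\ell h'\bigr)'+\chi h'-s\lvert h'\rvert\Bigr).
\end{equation}
It is the lower envelope of the operators obtained by adding a drift $\theta/d$, with $\lvert\theta\rvert\leq s$, to the formal maximum-likelihood generator. It remains to say what happens at $a$ and $b$. Theorem~\ref{thm:limit} will show that the following conditions are the ones that the finite-state estimators produce.

\begin{definition}[Domain]\label{def:dom}
The domain $\mathcal D$ of $\lQ$ consists of all $h\in C[a,b]\cap C^1(a,b)$ such that $p\coloneqq\frac12\ell h'$ is locally absolutely continuous, the right-hand side of~\eqref{eq:gen} agrees almost everywhere with a function $\lQ h\in C[a,b]$, and at both endpoints $w\in\{a,b\}$:
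\begin{itemize}
\item if $s<2$, then $e^{s\lvert u(x)\rvert}p(x)\to0$ as $x\to w$;
\item if $s\geq2$, then $\lQ h(w)\leq0$, and if this inequality is strict then, close to $w$, $h(x)$ is non-decreasing as $x$ moves towards $w$.
\end{itemize}
\end{definition}
The first condition describes reflection. The second describes a boundary at which the process may also be held for any length of time.

We will also need a set of stationary distributions. For measurable $\theta\colon(a,b)\to[-s,s]$, let $\phi_\theta(x)\coloneqq\exp\int_0^x(\chi+\theta)\,\dd u$. We let $\Pi_s$ be the set of probability measures on $[a,b]$ of the form
\begin{equation}\label{eq:Pi}
c\,\phi_\theta D+c_a\delta_a+c_b\delta_b,\qquad c,c_a,c_b\geq0,\qquad c_a=c_b=0\text{ if }s<2.
\end{equation}

\section{Finite-State Estimators and Limit Relations}

Fix any deterministic sequence of locally finite grids $G_m\subset\reals$ whose mesh tends to zero. They need not be uniform or nested. We take $\mathcal X^{(m)}\coloneqq G_m\cap(a,b)$ as our state space. We discretise the path by recording, at each time, the state that it visited most recently; up to the first visit, we record the first state that it will visit. This is the Lebesgue partition of pathwise stochastic calculus~\cite{DOS}. Let $n_{xy}$ be the number of transitions from $x$ to $y$ of the discretised path, and $d_x>0$ the time that it spends in $x$. Functions on $\mathcal X^{(m)}$ are identified with their linear interpolations, extended by constants to $[a,b]$.

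\subsection{Finite-State Estimators}

The estimator of~\cite{KEB} is the set of rate matrices with off-diagonal elements
\begin{equation}\label{eq:KEB}
q_{xy}=\frac{sA(x,y)+n_{xy}}{d_x},
\end{equation}
where $A$ ranges over the transition matrices on $\mathcal X^{(m)}$. Such a set defines an imprecise CTMC. Its lower expectation $h_t$ of $f(X_t)$, as a function of the initial state, solves $\dot h_t=\min_QQh_t$ with $h_0=f$, the minimum being pointwise~\cite{KBS}. As it stands, this estimator does not survive refinement.

\begin{proposition}\label{prop:vacuous}
Let $s,t>0$ and let $f$ be continuous. If $A$ ranges over all transition matrices, then $\lVert h_t-\min_{[a,b]}f\rVert\to0$ in probability as $m\to\infty$.
\end{proposition}

The reason is that $A$ allows jumps across the whole range, which we know to be impossible. We therefore let $\mathcal Q_s^{(m)}$ be the set of matrices~\eqref{eq:KEB} with $A$ \emph{tridiagonal}. We write $\lQ^{(m)}$ for its lower envelope, $\lT_t^{(m)}f$ for the resulting lower expectation, and $\Pi_s^{(m)}$ for the set of stationary distributions of its elements.

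\subsection{Limits of Finite-State Estimators}

We can now state our first main result. Convergence of sets of measures refers to the Hausdorff distance for the L\'evy--Prokhorov metric. On $[a,b]$, this is the same as Painlev\'e--Kuratowski convergence for the weak topology.

\begin{theorem}\label{thm:limit}
Let $s>0$. Almost surely, $\lQ$ satisfies the conditions of Proposition~\ref{prop:CL} on $C[a,b]$, and so generates a semigroup $\lT_t$. For every continuous $f$ and every $t^*>0$,
\[
\sup_{t\leq t^*}\bigl\lVert\lT_t^{(m)}f-\lT_tf\bigr\rVert\to0
\qquad\text{and}\qquad
\Pi_s^{(m)}\to\Pi_s
\]
in probability as $m\to\infty$. In particular, the limits do not depend on the grids.
\end{theorem}

\subsection{The Critical Prior Strength}

Our second main result says what the limit learns from a long observation.

\begin{theorem}\label{thm:consistency}
Let $X$ be positive recurrent with stationary distribution $\pi^*$, and let $\tmax\to\infty$ through deterministic values.
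\begin{enumerate}[label=(\roman*)]
\item For all $s>0$, $t\geq0$, $x\in\reals$ and continuous $f$ that vanish at infinity, $\lT_tf(x)\to\prev[f(X_t)\,\vert\,X_0=x]$ in probability.
\item If $s<2$, then $\sup_{\pi\in\Pi_s}\lVert\pi-\pi^*\rVert_{\mathrm{TV}}\to0$ in probability.
\item If $s\geq2$, then for every $\tmax$ and every $x\in(a,b)$, the probabilities that $\Pi_s$ assigns to $(x,\infty)$ fill the whole interval $[0,1]$.
\end{enumerate}
\end{theorem}

Informally, the number two arises as follows. At a distance $\eta$ from the observed maximum, $d$ is roughly $\eta$ and $u$ is roughly $\log(1/\eta)$. If all pseudo-counts point upwards, the stationary density there is therefore roughly $\eta^{1-s}$, which ceases to be integrable at $s=2$. For Brownian motion, the effect of $s$ can be computed exactly.

\begin{theorem}\label{thm:arcsine}
Let $X$ be a standard Brownian motion, observed up to $\tmax=\tau_z$, and let $0<s<2$. Then
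\[
\min_{\pi\in\Pi_s}\pi\bigl((0,\infty)\bigr)\sim\mathrm{Beta}\Bigl(\frac12-\frac s4,\ \frac12+\frac s4\Bigr).
\]
The maximum has the same law with the parameters exchanged. The expected difference between the two is therefore $s/2$.
\end{theorem}

As $s\downarrow0$ we recover L\'evy's arcsine law, in its version at inverse local times~\cite{PY}. Similar Beta laws are known for the occupation times of perturbed Brownian motions~\cite{CPY}.

\section{Discussion}

Once its pseudo-counts are confined to neighbouring states, the estimator of~\cite{KEB} extends to diffusions. The extension~\eqref{eq:gen} has no parameter other than $s$, requires no knowledge of $\sigma$, and can be approximated on any sufficiently fine grid with the existing methods for imprecise CTMCs. Its independence of the grids is a continuous counterpart of the representation invariance of the IDM.

On a fixed finite state space, $s$ only affects how quickly the imprecision disappears. Here it determines whether the imprecision about the stationary distribution disappears at all, because a diffusion on the line always has barely visited states at the edge of its range. For such inferences on fine grids, our results give a reason to prefer $s=1$ to $s=2$. We have not addressed rates of convergence. Nor do our arguments extend to higher dimensions, where there are no local times.

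\begin{thebibliography}{99}

\bibitem{CPY} Carmona, P., Petit, F., Yor, M.: Beta variables as times spent in $[0,\infty[$ by certain perturbed Brownian motions. J. London Math. Soc. 58, 239--256 (1998)

\bibitem{CLPT} Chacon, R.V., Le Jan, Y., Perkins, E., Taylor, S.J.: Generalised arc length for Brownian motion and L\'evy processes. Z. Wahrsch. Verw. Gebiete 57, 197--211 (1981)

\bibitem{CE} Chen, Z., Epstein, L.: Ambiguity, risk, and asset returns in continuous time. Econometrica 70, 1403--1443 (2002)

\bibitem{CL} Crandall, M.G., Liggett, T.M.: Generation of semi-groups of nonlinear transformations on general Banach spaces. Amer. J. Math. 93, 265--298 (1971)

\bibitem{DOS} Davis, M., Ob\l\'oj, J., Siorpaes, P.: Pathwise stochastic calculus with local times. arXiv:1508.05984

\bibitem{Dufresne} Dufresne, D.: The distribution of a perpetuity, with applications to risk theory and pension funding. Scand. Actuar. J., 39--79 (1990)

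\bibitem{Kh} Khoshnevisan, D.: Exact rates of convergence to Brownian local time. Ann. Probab. 22, 1295--1330 (1994)

\bibitem{KBS} Krak, T., De Bock, J., Siebes, A.: Imprecise continuous-time Markov chains. Int. J. Approx. Reason. 88, 452--528 (2017)

\bibitem{KEB} Krak, T., Erreygers, A., De Bock, J.: An imprecise probabilistic estimator for the transition rate matrix of a continuous-time Markov chain. arXiv:1804.01330

\bibitem{LST} Lupu, T., Sabot, C., Tarr\`es, P.: Inverting the Ray--Knight identity on the line. arXiv:1910.06836

\bibitem{PY} Pitman, J., Yor, M.: Arcsine laws and interval partitions derived from a stable subordinator. Proc. London Math. Soc. 65, 326--356 (1992)

\bibitem{PSV} Pokern, Y., Stuart, A.M., Vanden-Eijnden, E.: Remarks on drift estimation for diffusion processes. Multiscale Model. Simul. 8, 69--95 (2009)

\bibitem{PSZ} Pokern, Y., Stuart, A.M., van Zanten, J.H.: Posterior consistency via precision operators for Bayesian nonparametric drift estimation in SDEs. Stochastic Process. Appl. 123, 603--628 (2013)

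\bibitem{RY} Revuz, D., Yor, M.: Continuous Martingales and Brownian Motion, 3rd edn. Springer (1999)

\bibitem{Walley} Walley, P.: Inferences from multinomial data: learning about a bag of marbles. J. Roy. Statist. Soc. B 58, 3--57 (1996)

\bibitem{Walsh} Walsh, J.B.: Downcrossings and the Markov property of local time. Ast\'erisque 52--53, 89--115 (1978)

\end{thebibliography}

\newpage
\appendix

\section{Proofs of Main Results}

The main difficulty lies near $a$ and $b$, where the transition counts stay small however fine the grid is. We control this region with the following lemma. Its first part combines Lamperti's relation~\cite[Ch.~XI]{RY} with Dufresne's identity. Its last part is a discrete substitute for that relation, valid for every grid.

\begin{lemma}\label{lem:bessel}
Let $Z_y\coloneqq L_{\tau_z}(y)$, and let $U(y)\coloneqq\int_0^y2/Z$ for $0\leq y<\zeta$.
\begin{enumerate}[label=(\roman*)]
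\item $U(\zeta-)=\infty$, and $Z=z\exp(\sqrt2\,W_U-U)$ for a Brownian motion $W$. The integral $\int_0^\zeta e^{cU}Z\,\dd y$ has the law of $z^2/(8\gamma_{(2-c)/4})$ if $c<2$, and is almost surely infinite if $c\geq2$.
\item For $\kappa\in(0,1)$, $\sup_{y\geq0}\prev[Z_y^{-\kappa};Z_y>0]<\infty$.
\item Let $0=y_0<\dots<y_k$ and $U_j\coloneqq\sum_{i=1}^j1/N_{\tau_z}(y_{i-1},y_i)$. For $\rho\in(0,1)$ and $M>1$, with probability at least $1-M^{-(1-\rho)/2}$,
\[
Z_{y_j}e^{\rho U_j}\leq Mz\quad\text{for all $j$ such that }Z_{y_j}>0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By It\^o's formula, $\log(Z/z)+U$ is a local martingale on $[0,\zeta)$ with quadratic variation $2U$. If $U(\zeta-)$ were finite, $\log Z$ would have a finite limit at $\zeta$, which it does not. The representation now follows from the Dambis--Dubins--Schwarz theorem. Since $\dd y=\frac12Z\,\dd U$, the substitution $t=2U$ turns the integral into
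\[
\frac{z^2}{4}\int_0^\infty\exp\Bigl(2\Bigl(\sqrt2\,W_{t/2}-\frac{2-c}{4}\,t\Bigr)\Bigr)\dd t,
\]
and Proposition~\ref{prop:known}(iv) applies.

(ii) For $y>0$, $Z_y$ has the law of $z\gamma_N/\lambda$, where $N$ is Poisson with mean $\lambda=z/(2y)$. For $n\geq1$ we have $\prev\gamma_n^{-\kappa}=\Gamma(n-\kappa)/\Gamma(n)\leq C(n+1)^{-\kappa}$. By Jensen's inequality, $\prev(N+1)^{-\kappa}\leq(\prev(N+1)^{-1})^\kappa\leq\lambda^{-\kappa}$. The supremum is thus at most $Cz^{-\kappa}$.

(iii) Let $q\coloneqq(1-\rho)/2$. The digamma function $\psi$ is concave and satisfies $\psi'(n)\leq2/n$ for $n\geq1$. Hence
\begin{align*}
\log\frac{\Gamma(n)\Gamma(n+1)}{\Gamma(n+q)\Gamma(n+1-q)}
&=\int_0^q\bigl(\psi(n+1-q+x)-\psi(n+x)\bigr)\dd x\\
&\geq q\bigl(\psi(n+1)-\psi(n+q)\bigr)\geq\frac{q(1-2q)}{n}=\frac{q\rho}{n}.
\end{align*}
In other words, $e^{q\rho/n}\prev\gamma_n^q\leq n!/\Gamma(n+1-q)$. So if $N$ is Poisson with any mean $\lambda>0$,
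\[
\prev\Bigl[\Bigl(\frac{\gamma_N}{\lambda}e^{\rho/N}\Bigr)^q;N\geq1\Bigr]
\leq e^{-\lambda}\sum_{n\geq1}\frac{\lambda^{n-q}}{\Gamma(n+1-q)}
=P(\gamma_{1-q}\leq\lambda)\leq1.
\]
By Proposition~\ref{prop:known}(iii), this says that $(Z_{y_j}e^{\rho U_j})^q$, set to zero once $Z_{y_j}=0$, is a supermartingale. The claim is its maximal inequality.\qed
\end{proof}

To apply this to $X$, we use the scale function $S$, with $S(0)=0$ and $S'(x)=\exp(-\int_0^x2\mu/\sigma^2)$. On a possibly enlarged probability space, the observed path of $S(X)$ is a strictly increasing time change of a Brownian path $B$ on a random interval $[0,t_B]$. With $L\coloneqq L_{t_B}$, we have $L(S(x))=S'(x)\ell(x)$. In the coordinate $y=S(x)$, the transition counts are therefore passage counts of $B$, and
\begin{equation}\label{eq:scale}
\dd u=\frac{2}{L}\,\dd y,\qquad\dd D=L\,\dd\nu,
\end{equation}
where $\nu$ has the continuous positive density $(S'\sigma)^{-2}\circ S^{-1}$.

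We write $\mathcal X^{(m)}=\{x_0<\dots<x_K\}$ and $d_i\coloneqq d_{x_i}$, suppressing $m$. Let $n_j$ be the number of transitions from $x_{j-1}$ to $x_j$, and $n_j-\chi_j$ the number in the other direction. Then $\chi_j\in\{-1,0,1\}$, and $\chi_j$ is the value of $\chi$ on $[x_{j-1},x_j]$ unless this cell contains $0$ or $X_{\tmax}$. Put $r_j\coloneqq1/n_j$. Let $u_m$ be the function that vanishes at the initial state and satisfies $u_m(x_j)-u_m(x_{j-1})=r_j$.

\begin{lemma}\label{lem:path}
Properties (i)--(iii) below hold almost surely, and the convergence in (iv) holds in probability.
\begin{enumerate}[label=(\roman*)]
\item For large $m$, all $n_j$ and $n_j-\chi_j$ are positive. Uniformly on compact subsets of $(a,b)$, $r_j\to0$ and $u_m\to u$. Also, $\sum_id_i\delta_{x_i}\to D$ weakly.
\item $u(a+)=-\infty$ and $u(b-)=\infty$.
\item $\int e^{s\lvert u\rvert}\dd D$ converges at both endpoints if $s<2$, and diverges at both if $s\geq2$.
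\item If $s<2$, then $\sum_ie^{s\lvert u_m(x_i)\rvert}d_i\delta_{x_i}\to e^{s\lvert u\rvert}D$ weakly on $[a,b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:known}(i) and~\eqref{eq:scale}, $r_j=(1+o(1))(u(x_j)-u(x_{j-1}))$ uniformly on compact sets. So both counts are eventually positive where $\chi_j\neq0$. Elsewhere they are equal, and positive because the path travels between $a$ and $b$. The discretised path converges uniformly to $X$, so its occupation measure converges to $D$. This proves (i).

For the rest, it suffices by symmetry to consider $b$. For rational $c,z>0$, let $\tau^{c,z}\coloneqq\inf\{t:L_t(c)>z\}$. Let $E_{c,z}$ be the event that $c<S(b)$, $t_B\leq\tau^{c,z}$, and $B<S(b)$ on $[t_B,\tau^{c,z}]$. Almost surely one of these events occurs. Indeed, take $c$ between $\max\{0,B_{t_B}\}$ and $S(b)$. As $z\downarrow L(c)$, the time $\tau^{c,z}$ decreases to the first visit to $c$ after $t_B$.

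On $E_{c,z}$, the local times and passage counts near $S(b)$ are the same at $t_B$ as at $\tau^{c,z}$. By the strong Markov property, Lemma~\ref{lem:bessel} applies to $Z_y\coloneqq L_{\tau^{c,z}}(c+y)$, and $\zeta=S(b)-c$ on $E_{c,z}$. Since the density of $\nu$ is continuous and positive, Lemma~\ref{lem:bessel}(i) gives (ii) and (iii).

In view of (i) and (iii), property (iv) follows if, for every $\epsilon>0$,
\begin{equation}\label{eq:tail}
\lim_{\delta\downarrow0}\limsup_{m\to\infty}P\Bigl(\sum_{x_i>b-\delta}e^{su_m(x_i)}d_i>\epsilon\Bigr)=0.
\end{equation}
We may restrict attention to $E_{c,z}\cap\{\zeta<R\}$, with $R$ rational and $c+R\in S(\reals)$, because countably many such events cover almost all outcomes. Let $0=y_0<\dots<y_k=R$ be such that $c+y_1,\dots,c+y_{k-1}$ are the points of $S(G_m)$ in $(c,c+R)$. If $x_i$ is close to $b$ and $S(x_i)=c+y_j$, then $u_m(x_i)\leq U_j+O(1)$ by (i). Moreover, $U_j\leq U_{j-1}+1$, and $d_i$ is at most the $D$-measure of the two cells adjacent to $x_i$. Fix $\eta>0$, and recall that $Z$ is continuous with $Z_\zeta=0$. For small $\delta$ and large $m$, the sum in~\eqref{eq:tail} is then at most a random constant, independent of $m$, $\delta$ and $\eta$, times
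\[
\Sigma\coloneqq\sum_{j<k:\ 0<Z_{y_j}\leq\eta}e^{sU_j}\int_{y_j}^{y_{j+1}}Z_y\,\dd y.
\]
As $s<2$, we can choose $\rho,\kappa\in(0,1)$ with $s/\rho<1+\kappa$. By Lemma~\ref{lem:bessel}(iii), outside an event of probability at most $M^{-(1-\rho)/2}$,
\[
\Sigma\leq(Mz)^{s/\rho}\,\eta^{1+\kappa-s/\rho}\sum_{j<k:\ Z_{y_j}>0}Z_{y_j}^{-1-\kappa}\int_{y_j}^{y_{j+1}}Z_y\,\dd y.
\]
Because $Z$ is a martingale, Lemma~\ref{lem:bessel}(ii) bounds the expectation of the last sum by $CR$, for all $m$. Letting first $\eta\to0$ and then $M\to\infty$ gives~\eqref{eq:tail}.\qed
\end{proof}

Every subsequence of the grids has a further subsequence along which (iv) holds almost surely. To prove Theorem~\ref{thm:limit} and Proposition~\ref{prop:vacuous}, we may therefore fix a path for which (i)--(iv) hold and argue deterministically. Constants $C$ will not depend on $m$.

\begin{lemma}\label{lem:compact}
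Suppose that the functions $h_m$ and $g_m\coloneqq\lQ^{(m)}h_m$ are uniformly bounded. Then a subsequence of $h_m$ converges uniformly on $[a,b]$. If $h_m\to h$ and $g_m\to g$ uniformly, then $h\in\mathcal D$ and $\lQ h=g$.
\end{lemma}

\begin{proof}
Let $\Delta_j\coloneqq h_m(x_j)-h_m(x_{j-1})$ and $p_j\coloneqq n_j\Delta_j$, both being zero for $j=0$ and $j=K+1$. Write $\Delta^\pm$ for the positive and negative parts. Minimising over the rows of $A$ in~\eqref{eq:KEB} gives
\begin{equation}\label{eq:disc}
d_ig_m(x_i)=p_{i+1}-p_i+\chi_i\Delta_i-s\max\{\Delta_{i+1}^-,\Delta_i^+\}.
\end{equation}

\emph{The interior.} Fix a non-degenerate compact interval $J\subset(a,b)$. By~\eqref{eq:disc},
\begin{equation}\label{eq:incr}
\lvert p_{i+1}-p_i\rvert\leq Cd_i+(1+s)\bigl(r_i\lvert p_i\rvert+r_{i+1}\lvert p_{i+1}\rvert\bigr),
\end{equation}
and $(1+s)r_j\leq\frac12$ on $J$ for large $m$. The minimum of $\lvert p_j\rvert$ over $J$ is bounded in $m$. Indeed, if $p_ip_{i+1}\leq0$ somewhere in $J$, then~\eqref{eq:incr} gives $\lvert p_i\rvert\leq2Cd_i$. Otherwise $h_m$ is monotone on $J$, so that $\min\lvert p_j\rvert\sum r_j\leq2\lVert h_m\rVert$. The discrete Gr\"onwall inequality now shows that $p_j$ is uniformly bounded on $J$. By~\eqref{eq:incr} and Lemma~\ref{lem:path}(i), it is also equicontinuous. Along a subsequence, $p_j$ and $h_m$ thus converge locally uniformly on $(a,b)$ to continuous functions $p$ and $h$. From $\Delta_j=r_jp_j$ we get $\dd h=p\,\dd u$, that is, $p=\frac12\ell h'$.

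The maximum in~\eqref{eq:disc} differs from $\Delta_{i+1}^-+\Delta_i^+$ only if $p_i>0>p_{i+1}$, and then by at most $r_i\lvert p_{i+1}-p_i\rvert=o(r_i)$. If $g_m\to g$, summing~\eqref{eq:disc} therefore gives
\[
\int_x^yg\,\dd D=p(y)-p(x)+\int_x^y\bigl(\chi p-s\lvert p\rvert\bigr)\dd u\qquad\text{for }a<x<y<b.
\]
So the right-hand side of~\eqref{eq:gen} equals $g$ almost everywhere.

\emph{Uniform convergence.} The endpoints are symmetric, so we only treat $b$. Take $x<b$ beyond $0$ and $X_{\tmax}$, and states $x_k\to x$. For large $m$ and $i\geq k$, \eqref{eq:disc} reads
\begin{equation}\label{eq:back}
p_i=p_{i+1}-s\max\{\Delta_{i+1}^-,\Delta_i^+\}-d_ig_m(x_i).
\end{equation}
Summing over $i\geq k$ yields
\[
\frac s2\sum_{j>k}\lvert\Delta_j\rvert\leq-p_k+C\sum_{i\geq k}d_i\ \longrightarrow\ -p(x)+CD([x,b]).
\]
Since $h$ is bounded, $\dd h=p\,\dd u$ and $u(b-)=\infty$, we have $\limsup_{x\to b}p(x)\geq0$. For suitable $x$ close to $b$, the variation of $h_m$ on $[x,b]$ is therefore eventually as small as we like. Hence the subsequence converges uniformly up to $b$.

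\emph{The boundary condition for $s<2$.} If $p_i>0$, then~\eqref{eq:back} gives $p_i\leq p_{i+1}+Cd_i$. If $p_i\leq0$, then $\Delta_i^+=0$. In both cases, $\lvert p_i\rvert\leq(1+sr_{i+1})\lvert p_{i+1}\rvert+Cd_i$. Iterating from $p_{K+1}=0$,
\[
e^{su_m(x_k)}\lvert p_k\rvert\leq C\sum_{i\geq k}e^{su_m(x_i)}d_i.
\]
By Lemma~\ref{lem:path}(iv), $e^{su(x)}\lvert p(x)\rvert\leq C\int_x^be^{su}\dd D$, which vanishes as $x\to b$.

\emph{The boundary condition for $s\geq2$.} Suppose that $g(b)>0$. For $x$ close to $b$ and large $m$, we then have $g_m(x_i)\geq\epsilon>0$ for $i\geq k$. By~\eqref{eq:back}, $-p_i\geq(1+sr_{i+1})(-p_{i+1})+\epsilon d_i$, so
\[
-p_k\geq\epsilon\sum_{i\geq k}d_i\prod_{k<j\leq i}(1+sr_j).
\]
Lemma~\ref{lem:path}(i) and (iii) give $-p(x)\geq\epsilon\int_x^be^{s(u-u(x))}\dd D=\infty$, which is absurd. Hence $g(b)\leq0$. Suppose finally that $g(b)<0$, so that $g_m(x_i)<0$ for $i\geq k$. If $p_{i+1}\geq0$ and $p_i\leq0$, then~\eqref{eq:back} gives $p_i>0$, a contradiction. By backward induction $p_i>0$ for all $i\geq k$, so $h$ is non-decreasing on $[x,b]$.\qed
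\end{proof}

The boundary conditions are also strong enough to identify the limit.

\begin{lemma}\label{lem:unique}
For every $\lambda>0$, $I-\lambda\lQ$ is injective on $\mathcal D$.
\end{lemma}

\begin{proof}
Let $h_1,h_2\in\mathcal D$ have the same image, and suppose that $\max(h_1-h_2)>0$. In this proof, write $p_k\coloneqq\frac12\ell h_k'$, $g_k\coloneqq\lQ h_k$ and $\xi\coloneqq p_1-p_2$. By~\eqref{eq:gen},
\[
\dd\xi=\beta\xi\,\dd u+(g_1-g_2)\,\dd D,
\]
where $\beta\xi=s(\lvert p_1\rvert-\lvert p_2\rvert)-\chi\xi$ and $\lvert\beta\rvert\leq s+\lvert\chi\rvert$. Near a maximiser of $h_1-h_2$ we have $g_1-g_2=(h_1-h_2)/\lambda>0$, so $\xi\exp(-\int\beta\,\dd u)$ is strictly increasing there. At an interior maximiser we would have $\xi=0$, hence $\xi>0$ just to the right of it, which is impossible.

The maximum is thus attained only at endpoints; by symmetry, say at $b$. Then there are points $x$ arbitrarily close to $b$ with $\xi(x)>0$. For such $x$, we have $\xi(y)\geq\xi(x)\exp\int_x^y\beta\,\dd u>0$ for all $y\in[x,b)$. If $s<2$, then $\beta\geq-s$ near $b$ contradicts $e^{su}\xi\to0$. If $s\geq2$, then $g_2(b)<g_1(b)\leq0$, so that $p_1>p_2\geq0$ and $\beta=s$ near $b$. Then $\int_x^b\xi\,\dd u=\infty$, which contradicts the boundedness of $h_1-h_2$.\qed
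\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:limit}.}
\emph{Semigroups.} For large $c$, the map $I+\lQ^{(m)}/c$ is a pointwise minimum of transition matrices, hence non-expansive. The equation $h-\lambda\lQ^{(m)}h=f$ can be written as $h=\bigl(f+\lambda c(I+\lQ^{(m)}/c)h\bigr)/(1+\lambda c)$. So it has a unique solution $R_\lambda^{(m)}f$, the map $R_\lambda^{(m)}$ is non-expansive, and $R_\lambda^{(m)}0=0$. Proposition~\ref{prop:CL} thus applies to $\lQ^{(m)}$. It yields $\lT_t^{(m)}$, because the implicit Euler scheme converges for Lipschitz differential equations.

By Lemmas~\ref{lem:compact} and~\ref{lem:unique}, for every $f\in C[a,b]$, $R_\lambda^{(m)}f$ converges uniformly to the unique solution $R_\lambda f\in\mathcal D$ of $h-\lambda\lQ h=f$. In particular, $R_\lambda$ is non-expansive. Taking $f=h-\lQ h$ and $\lambda=1$, we also see that
\begin{equation}\label{eq:approx}
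\text{for every }h\in\mathcal D\text{ there are }h_m\to h\text{ with }\lQ^{(m)}h_m\to\lQ h.
\end{equation}
Next, $v(x)\coloneqq\int_0^x\dd u/\phi_0$ is a $C^1$-diffeomorphism from $(a,b)$ onto $\reals$. If $F\in C^2(\reals)$ and $F'$ has compact support, then a direct computation shows that $F\circ v\in\mathcal D$, with
\begin{equation}\label{eq:test}
\lQ(F\circ v)=\frac{v'}{d}\Bigl(\frac{F''(v)}{\phi_0}-s\lvert F'(v)\rvert\Bigr).
\end{equation}
These functions are dense in $C[a,b]$, so Proposition~\ref{prop:CL} applies to $\lQ$.

Let $h$ and $h_m$ be as in~\eqref{eq:approx}. For fixed $n$ and $t$, we have $(R_{t/n}^{(m)})^nh_m\to R_{t/n}^nh$. The first estimate in Proposition~\ref{prop:CL} is uniform in $m$, so $\lT_t^{(m)}h_m\to\lT_th$. By the second, the convergence is uniform in $t\leq t^*$. Density and non-expansiveness extend this to all $f\in C[a,b]$.

\emph{Stationary distributions: the outer limit.} Write $\pi_m\in\Pi_s^{(m)}$ as $\pi_m(x_i)=c_m\varphi_m(x_i)d_i$, with $\varphi_m=1$ at the initial state. By detailed balance,
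\begin{equation}\label{eq:balance}
\frac{\varphi_m(x_j)}{\varphi_m(x_{j-1})}=\frac{n_j+sA(x_{j-1},x_j)}{n_j-\chi_j+sA(x_j,x_{j-1})}.
\end{equation}
On compact sets, the logarithm of this ratio is $r_j(\chi_j+\theta_j+o(1))$, where $\theta_j\coloneqq sA(x_{j-1},x_j)-sA(x_j,x_{j-1})\in[-s,s]$. Wherever $\chi_j=0$, its absolute value is at most $sr_j$. Hence $\lvert\log\varphi_m\rvert\leq s\lvert u_m\rvert+C$, and so $c_m$ is bounded. Every subsequence thus has a further one along which $c_m\to c$ and $\varphi_m\to\phi_\theta$ locally uniformly, for some $\lvert\theta\rvert\leq s$. Any accumulation point of $\pi_m$ therefore has the form $c\,\phi_\theta D$ on $(a,b)$. If $s<2$, it has no mass at $a$ or $b$, by Lemma~\ref{lem:path}(iv). So the outer limit is contained in $\Pi_s$.

\emph{Stationary distributions: the inner limit.} First let $\theta$ be continuous with compact support in $(a,b)$. Choose $sA(x_i,x_{i\pm1})\coloneqq\theta(x_i)^\pm$, and put the remaining mass of $A$ on the diagonal. By~\eqref{eq:balance}, $\varphi_m\to\phi_\theta$ uniformly, so the normalisation of $\phi_\theta D$ lies in the inner limit. The inner limit is closed, so by approximation in $L^1$ the same holds for measurable $\theta$ with compact support.

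Now consider any $\pi$ of the form~\eqref{eq:Pi}. We may assume that $c>0$, because a measure with $c=0$ is a limit of measures with $c>0$ and $\theta=0$. Then $\int\phi_\theta\,\dd D<\infty$, whereas $\int^b\dd D(x)/D([x,b])=\infty$. Hence $\phi_\theta(x)D([x,b])\to0$ along some sequence $x\to b$. For such $x$, replace $\theta$ on $[x,b)$ by $s\ind{[x,y]}$. The new mass of $c\,\phi_\theta D$ on $[x,b)$ is continuous in $y\in[x,b)$ and equals $c\,\phi_\theta(x)D([x,b])$ for $y=x$. If $s\geq2$, it tends to infinity as $y\to b$, by Lemma~\ref{lem:path}(iii). We can therefore choose $y$ so that this mass tends to $c_b$ as $x\to b$, taking $y=x$ if $c_b=0$. After doing the same at $a$, we have approximated $\pi$ weakly using compactly supported $\theta$. So $\Pi_s$ is contained in the inner limit.\qed

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:vacuous}.}
Clearly $h_t\geq\min_{[a,b]}f$. For the converse we may assume, by density and non-expansiveness, that $-f\in\mathcal D$. Let $Q^{\mathrm{ML}}\in\mathcal Q_s^{(m)}$ be the matrix~\eqref{eq:KEB} with $A=I$. By~\eqref{eq:approx}, there are $f_m\to f$ with $Q^{\mathrm{ML}}f_m\leq-\lQ^{(m)}(-f_m)\leq C$. Let $Q$ be the matrix~\eqref{eq:KEB} in which all pseudo-counts point to a minimiser of $f_m$. With $\lambda_m\coloneqq s/\max_id_i\to\infty$, we have $Qf_m\leq C-\lambda_m(f_m-\min f_m)$. Applying $e^{tQ}$ and integrating,
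\[
e^{tQ}f_m-\min f_m\leq2e^{-\lambda_mt}\lVert f_m\rVert+C/\lambda_m\to0.
\]
Since $h_t\leq e^{tQ}f$, the result follows.\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:consistency}.}
Statement (iii) holds because $\Pi_s$ contains all mixtures of $\delta_a$ and $\delta_b$.

For the others, note that positive recurrence means that $S(\reals)=\reals$ and that $\nu$ is finite. In the coordinate $y$, $\pi^*=\nu/\nu(\reals)$. We have $\tmax=\int L\,\dd\nu$, and $z\mapsto\int L_{\tau_z}\dd\nu$ is a subordinator with mean $z\nu(\reals)$. By the law of large numbers, there are deterministic $z<z'$, both asymptotic to $\tmax/\nu(\reals)$, such that $P(\tau_z\leq t_B\leq\tau_{z'})\to1$. We work on this event.

Let $Z\coloneqq L_{\tau_z}\leq L$ and $U(y)\coloneqq\int_0^y2/Z$, now for both signs of $y$. By Brownian scaling, the law of $(Z_{zy}/z,U(zy))_y$ does not depend on $z$. Let $H$ be the range of $B$ on $[\tau_z,\tau_{z'}]$. This interval contains $0$ and $B_{t_B}$, and $L=Z$ outside it. Again by scaling, the length of $H$ and the supremum of $L_{\tau_{z'}}-Z$ are $O_P(z'-z)=o_P(z)$. Hence, in probability,
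\begin{equation}\label{eq:lln}
\epsilon\coloneqq\sup_H\lvert U\rvert\to0,\qquad\frac{\lVert L-Z\rVert}{z}\to0,\qquad\frac Lz\to1\text{ locally uniformly}.
\end{equation}
In particular, $\{L>0\}=\{Z>0\}$ with probability tending to one.

\emph{Statement (ii).} Since $\Pi_s$ grows with $s$, we may assume that $1<s<2$. It suffices to show that $\sup_\theta\int\lvert\phi_\theta L/z-1\rvert\,\dd\nu\to0$ in probability, where $\phi_\theta L\coloneqq0$ outside the observed range. From $\lvert u\rvert\leq\lvert U\rvert$ we get $\lvert\log\phi_\theta\rvert\leq s\lvert U\rvert+\epsilon$. So $\phi_\theta\leq e^{(s+1)\epsilon}$ on $H$, and by~\eqref{eq:lln} we may replace $L$ by $Z$. Moreover,
\[
e^{-\epsilon}Y_-\leq\phi_\theta Z/z\leq e^\epsilon Y_+,
\]
where $Y_\pm\coloneqq e^{\pm s\lvert U\rvert}Z/z$ on $\{Z>0\}$ and $Y_\pm\coloneqq0$ elsewhere. It remains to show that $\int\lvert Y_\pm-1\rvert\,\dd\nu\to0$ in probability.

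For fixed $y$, scaling gives $Y_\pm(y)\to1$ in probability. Choose $\rho\in(s/2,1)$, and let $E_M$ be the event that $Ze^{\rho\lvert U\rvert}\leq Mz$ on $\{Z>0\}$. By Lemma~\ref{lem:bessel}(i), its probability does not depend on $z$ and tends to one as $M\to\infty$. On $E_M$, we have $Y_\pm\leq M^{s/\rho}(Z/z)^{1-s/\rho}$ wherever $Z>0$. Since $0<s/\rho-1<1$, Lemma~\ref{lem:bessel}(ii) and scaling show that the variables $Y_\pm(y)\ind{E_M}$ are uniformly integrable over all $y$ and $z$. So $\prev[\lvert Y_\pm(y)-1\rvert;E_M]$ is bounded and tends to zero for every $y$. As $\nu$ is finite, dominated convergence, followed by $M\to\infty$, completes the proof of (ii).

\emph{Statement (i).} Passing to subsequences, we may assume that $L/z\to1$ locally uniformly, almost surely. Then $[a,b]$ eventually contains every compact set and, locally uniformly in the coordinate $x$,
\begin{equation}\label{eq:coeff}
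\frac\ell z\to\frac1{S'},\qquad\frac dz\to\frac1{S'\sigma^2},\qquad u'\to0,\qquad\phi_0\to1,\qquad\frac{zv'}2\to S'.
\end{equation}
Let $f_z\in C[a,b]$ be uniformly bounded and converge locally uniformly to some $f$. Then $h\coloneqq R_\lambda f_z$ and $g\coloneqq(h-f_z)/\lambda$ are uniformly bounded, and $\bar p\coloneqq\ell h'/(2z)$ satisfies
\[
\bar p'=\frac dz\,g+\bigl(s\lvert\bar p\rvert-\chi\bar p\bigr)u'.
\]
By the mean value theorem and Gr\"onwall's inequality, $\bar p$ is locally bounded and equicontinuous, uniformly in $z$. By~\eqref{eq:coeff}, every limit point of $h$ is then a bounded $C^2$ solution of $h-\lambda(\frac12\sigma^2h''+\mu h')=f$ on $\reals$. By It\^o's formula, the only such solution is $x\mapsto\prev[f(X_{\lambda\gamma_1})\,\vert\,X_0=x]$, with $\gamma_1$ independent of $X$. Iterating, for every $n$,
\begin{equation}\label{eq:iter}
R_{t/n}^nf_z(x)\to\prev\bigl[f(X_{t\gamma_n/n})\,\big\vert\,X_0=x\bigr]\qquad\text{as }z\to\infty.
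\end{equation}
By density, it suffices to treat $f=F\circ S$ with $F\in C^2(\reals)$ compactly supported. Take $f_z\coloneqq F(zv/2)$. By~\eqref{eq:test} and~\eqref{eq:coeff}, $\lVert f_z-f\rVert\to0$ and $\lVert\lQ f_z\rVert$ is bounded. Proposition~\ref{prop:CL} therefore gives $\lVert\lT_tf-R_{t/n}^nf_z\rVert\leq Cn^{-1/2}+o(1)$. Letting $n\to\infty$ in~\eqref{eq:iter} proves (i).\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:arcsine}.}
Here $\chi=0$ and $d=\ell=L_{\tau_z}$. For every $\theta$, we have $\phi_\theta\geq e^{-su}$ on $(0,b)$ and $\phi_\theta\leq e^{-su}$ on $(a,0)$, with equality for $\theta=-s$. The minimum is therefore $I_+/(I_++I_-)$, where
\[
I_+\coloneqq\int_0^be^{-s\lvert u\rvert}\ell\,\dd x,\qquad I_-\coloneqq\int_a^0e^{s\lvert u\rvert}\ell\,\dd x.
\]
By Proposition~\ref{prop:known}(ii) and Lemma~\ref{lem:bessel}(i), $V_\pm\coloneqq z^2/(8I_\pm)$ are independent Gamma variables with shapes $(2\pm s)/4$. So the minimum equals $V_-/(V_-+V_+)$, which has the stated law and mean $\frac12-\frac s4$. The claim about the maximum follows by reflecting the path.\qed

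\end{document}
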